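\documentclass[11pt]{article}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\hb}{\widehat{\bm{\beta}}}
\newcommand{\he}{\widehat{\epsilon}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\greg}{\widehat{\mu}_{greg}}
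\newcommand{\G}{\overline{G}_N}
\newcommand{\toP}{\xrightarrow{\ \P\ }}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\bf\LARGE A Short Proof of the High-Dimensional Bias Formulas\\[8pt]
for Variance Estimators of the GREG Estimator}

\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The generalized regression (GREG) estimator uses auxiliary variables to estimate a finite
population mean. When their number is proportional to the sample size, its usual variance
estimators are biased. For Bernoulli sampling and Gaussian covariates, Bouhadra and Dagdoug
found the limiting biases of the Taylor and $g$-weighted estimators, and proved that the
leave-one-out estimator has none. We give a short and elementary proof of their theorem. It
rests on the observation that a leave-one-out residual is itself a rescaled GREG error, with
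the sample in the role of the population. The leverages and the $g$-weights, previously
analyzed separately, are then governed by the same quantity, and one rotation expresses this
quantity through two chi-square variables. As a supplement, we use the same reduction to
extend the theorem to simple random sampling without replacement and to independent
non-Gaussian covariates, as those authors conjectured.
\end{abstract}

\textbf{Keywords:} survey sampling; regression estimator; leave-one-out residuals; leverages;
proportional asymptotics.

\section{Introduction}\label{sec:intro}

The generalized regression (GREG) estimator is the standard way to bring auxiliary information
into survey estimates \citep{ssw92}. Its variance is usually estimated from the sample
residuals, either directly, by Taylor linearization, or after multiplying them by the
$g$-weights \citep{ssw89}. Both methods are justified when the number $p$ of covariates is
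small compared with the sample size $n$.

If $p/n$ stays away from zero, the regression overfits and the residuals are too small.
\citet{edh25} quantified the resulting biases in terms of the population mean $\G$ of the
$g$-weights, assuming that the leverages are uniformly close to $p/n$. A natural remedy is to
use cross-validated residuals, as in \citet{om05}, \citet{dgh23} and \citet{adht26}.
\citet{bd26} proved that the remedy works. Under Bernoulli sampling with Gaussian covariates,
they showed that the leave-one-out (LOO) variance estimator is asymptotically unbiased, and
they computed the limiting biases of the two classical estimators.

Their proof, the only one we know of, has two separate parts. The leverages are controlled
through a Beta law for random projections and a Bernstein inequality for Beta variables. The
limit of $\G$ is found by three successive expansions of a quadratic form. The resulting terms
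are handled by block matrix inversion, the Beta law again, the Wishart and Hotelling
distributions, and a bound on the smallest singular value of a Gaussian matrix.

\paragraph{Contributions.}
We prove the theorem of \citet[Corollary~1]{bd26}, together with their Result~1, under the
same assumptions and from first principles. Let $F(T,W)$ be the factor by which estimating the
slopes inflates the error variance when the mean of a set $W$ is estimated from a subset $T$.
For a sample $S$ from a population $U$, the quantity $\G$ is an affine function of $F(S,U)$.
Our main observation is that the leverage $h_i$ is given by the same factor:
\[
\frac{1}{1-h_i}=\frac{n}{n-1}\,F(S\setminus\{i\},S).
\]
One computation therefore replaces both parts of the earlier proof. After a rotation, only one
covariate has different means in $T$ and $W$, and $F(T,W)$ can be read off. The only tail
bound needed is Markov's inequality.

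The tools are classical. The Gaussian law of $F(T,W)$ is a form of the $T^2$ law of
\citet{hot31}, and rotation is the textbook way to derive that law \citep[Section~5.2]{and03}.
The mean of this factor goes back to \citet{coc42} for one covariate, and is known as the
\emph{loss factor} in the theory of control variates \citep{lw81}. The cost of adding
auxiliary variables to a regression estimator was also studied by \citet{th82}. What we add is
the reduction of the whole theorem to this one factor. The reduction does not use normality,
and it lets us also prove the theorem in the settings that \citet{bd26} explored by
simulation.

\paragraph{Outline.}
Section~\ref{sec:setup} fixes the framework and Section~\ref{sec:main} states the results.
Section~\ref{sec:ext} gives the extension, and Section~\ref{sec:final} notes what is not
covered. The full proof of the main theorem is in Appendices~\ref{app:main}
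and~\ref{app:lemmas}. Appendix~\ref{app:ext} concerns only the extension.

\section{Basic setup}\label{sec:setup}

\subsection{Model-assisted estimation}

A sample $S$ of size $n$ is selected from $U=\{1,\dots,N\}$ in order to estimate
$\mu:=N^{-1}\sum_{i\in U}y_i$. The inclusion probabilities are $\pi_i$ and $\pi_{ij}$, and
$\Delta_{ij}:=\pi_{ij}-\pi_i\pi_j$. Unit $i$ carries the vector $\bx_i=(1,\bz_i^\top)^\top$,
where $\bz_i\in\R^p$. Put
\[
\mathbf t_{\bx}:=\sum_{i\in U}\bx_i,\qquad
\bA_\Pi:=\sum_{i\in S}\frac{\bx_i\bx_i^\top}{\pi_i},\qquad
\hb:=\bA_\Pi^{-1}\sum_{i\in S}\frac{\bx_iy_i}{\pi_i},\qquad
\he_i:=y_i-\bx_i^\top\hb .
\]
The GREG estimator is
\[
\greg:=\frac1N\bigg(\mathbf t_{\bx}^\top\hb+\sum_{i\in S}\frac{\he_i}{\pi_i}\bigg).
\]
The leverages, the $g$-weights and their population mean are
\[
h_i:=\pi_i^{-1}\bx_i^\top\bA_\Pi^{-1}\bx_i,\qquad
g_i:=\mathbf t_{\bx}^\top\bA_\Pi^{-1}\bx_i,\qquad
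\G:=\frac1N\sum_{i\in U}g_i .
\]
In all designs considered here, $S$ is independent of the covariates and $\pi_i=\pi$ for every
$i$. Thus $\hb$ and $h_i$ are those of ordinary least squares. We write $\nu:=N\pi$ for the
expected sample size.

\subsubsection*{High-dimensional asymptotics}

All these objects depend on $N$, and limits are taken as $N\to\infty$. We assume throughout
that
\[
\kappa_N:=p/n\toP\kappa_\star\in[0,1).
\]
As usual, a statement of convergence in probability only requires its terms to be defined on
events whose probability tends to one.

\subsubsection*{A joint framework}

As in \citet{edh25} and \citet{bd26}, the survey variable follows the model
$y_i=\bx_i^\top\bm\beta+\epsilon_i$. Given the covariates and the sample, the errors are
independent with mean $0$ and known variance $\sigma^2>0$. The symbols $\E_m$, $\V_m$ and
$\Cov_m$ refer to this conditional law. In this framework, the term $\sigma^2/N=\V_m(\mu)$ is
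added to each estimator of the design variance. We include it in the definitions below.

\subsection{The leave-one-out variance estimator}

The three estimators under study have the form
\begin{equation}\label{eq:V}
\hV=\frac1{N^2}\sum_{i\in S}\sum_{j\in S}\frac{\Delta_{ij}}{\pi_{ij}}\,
\frac{c_i\he_i}{\pi_i}\,\frac{c_j\he_j}{\pi_j}+\frac{\sigma^2}{N}.
\end{equation}
The choice $c_i=1$ gives the Taylor estimator $\hV_{tay}$, the choice $c_i=g_i$ gives the
$g$-weighted estimator $\hV_g$, and the choice $c_i=(1-h_i)^{-1}$ gives the LOO estimator
$\hV_{loo}$.

\section{Main results}\label{sec:main}

\subsection{Regularity conditions and the loss factor}

We keep the assumptions of \citet{bd26} and their labels.

\begin{enumerate}[leftmargin=3.2em]
\item[(A1)] The design is Bernoulli with parameter $\pi\to\pi_\star\in[0,1]$, and
$\nu\to\infty$.
\item[(A2)] $\max_{i\in S}|h_i-\kappa_N|\toP0$.
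\item[(C1)] The vectors $\bz_i$, $i\in U$, are independent with law $\mathcal N(\bm0,\bI_p)$.
\end{enumerate}

Take nonempty sets $T\subsetneq W\subseteq U$, and regard $T$ as a sample from the population
$W$. Suppose that the matrix $\bX_T$ with rows $\bx_i^\top$, $i\in T$, has full column rank,
and let $\hb_T$ be the least squares coefficient computed on $T$. With bars denoting averages,
we define the \emph{GREG error} and the \emph{loss factor} by
\[
D(T,W):=\bar\bx_W^\top\hb_T-\bar y_W,\qquad
F(T,W):=\frac{\V_m\{D(T,W)\}}{\sigma^2\,(1/|T|-1/|W|)} .
\]
The denominator is the error variance that would be attained if the slopes were known. The
first lemma is algebraic and holds for arbitrary covariates.

\begin{lemma}\label{lem:id}
Suppose that $\pi_i=\pi$ for all $i$ and that $\bX_S$ has full column rank.
\begin{enumerate}[label=(\alph*)]
\item $\V_m(\greg)=\sigma^2\G/\nu$, and $\G=\nu^{-1}\sum_{i\in S}g_i^2\ge\nu/n$.
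\item $\G=\pi+(\nu/n-\pi)\,F(S,U)$.
\item If $i\in S$ and $\bX_{S\setminus\{i\}}$ has full column rank, then
$\displaystyle\frac1{1-h_i}=\frac n{n-1}\,F(S\setminus\{i\},S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:id}.
\end{proof}

If $S=U$, the coefficient of $F(S,U)$ in (b) is zero, and we set
$F(U,U):=1/(1-\kappa_\star)$ for convenience. The equalities in (a) are due to \citet{edh25},
and the inequality appears in \citet{bd26}. Parts (b) and (c) leave a single quantity to study.

\begin{lemma}\label{lem:chi}
Assume (C1), and fix $T\subsetneq W\subseteq U$ with $|T|>p$. Almost surely, $\bX_T$ has full
column rank and
\[
F(T,W)=1+\frac AB,\qquad\text{where }A\sim\chi^2_p\text{ and }B\sim\chi^2_{|T|-p}.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:chi}.
\end{proof}

\subsection{Asymptotically unbiased variance estimation}

Denote the bias ratio of an estimator by $R(\hV):=\E_m(\hV)/\V_m(\greg)$. The third formula
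below is Result~1 of \citet{bd26}. The first two originate in \citet{edh25}. One calculation
gives all three.

\begin{result}\label{res:ratio}
Under (A1) and (A2),
\begin{align*}
R(\hV_{tay})&=\big\{(1-\pi_\star)(1-\kappa_\star)+\pi_\star\big\}\big/\,\G+o_\P(1),\\
R(\hV_g)&=(1-\pi_\star)(1-\kappa_\star)+\pi_\star\big/\,\G+o_\P(1),\\
R(\hV_{loo})&=\Big(\frac{1-\pi_\star}{1-\kappa_\star}+\pi_\star\Big)\Big/\,\G+o_\P(1).
\end{align*}
\end{result}
\begin{proof}
Given in Appendix~\ref{app:ratio}.
\end{proof}

We now state the main theorem of \citet{bd26}. The statement includes their Lemma~1 and
Lemma~2(c), which our proof yields at the same time.

\begin{corollary}\label{cor:main}
Under (A1) and (C1), condition (A2) holds,
\begin{equation}\label{eq:Glim}
\G\toP\frac{1-\pi_\star}{1-\kappa_\star}+\pi_\star
=\frac{1-\pi_\star\kappa_\star}{1-\kappa_\star},
\end{equation}
and the bias ratios have the following limits:
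\begin{enumerate}[label=(\roman*)]
\item $\displaystyle R(\hV_{tay})\toP
\frac{(1-\kappa_\star)\{1-\kappa_\star(1-\pi_\star)\}}{1-\pi_\star\kappa_\star}$;
\item $\displaystyle R(\hV_g)\toP
\frac{(1-\kappa_\star)\{1-\pi_\star\kappa_\star(1-\pi_\star)\}}{1-\pi_\star\kappa_\star}$;
\item $R(\hV_{loo})\toP1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
The loss factor explains the cancellation in (iii). Under Bernoulli sampling,
Lemma~\ref{lem:id} and equation~\eqref{eq:ratio} below give the exact formula
\[
R(\hV_{loo})=
\frac{\pi+(1-\pi)\,\dfrac{n}{\nu(n-1)}\sum_{i\in S}F(S\setminus\{i\},S)}
{\pi+(\nu/n-\pi)\,F(S,U)} .
\]
Since $n\approx\nu$, the LOO estimator in effect replaces the loss factor of the actual survey
by the average loss factor of $n$ surveys carried out inside the sample. By
Lemma~\ref{lem:chi}, the size of the population has no influence on this factor.
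\end{remark}

\section{Beyond Gaussian covariates and Bernoulli sampling}\label{sec:ext}

\citet{bd26} observed the same biases in simulations with uniform covariates, under both
Bernoulli sampling and simple random sampling without replacement (SRSWOR). They conjectured
that their theorem extends to such settings. Consider the following conditions.

\begin{enumerate}[leftmargin=3.2em]
\item[(A1$'$)] The design is SRSWOR, with $n\to\infty$ and $\pi=n/N\to\pi_\star\in[0,1]$.
\item[(C2)] The $Np$ entries of $\bz_1,\dots,\bz_N$ are independent, with mean $0$, variance
$1$, and twelfth moments bounded by a constant $K$ that does not depend on $N$.
\end{enumerate}

\begin{result}\label{res:ext}
Assume (A1) or (A1$'$), and assume (C2). Then all conclusions of Corollary~\ref{cor:main} hold.
\end{result}
\begin{proof}
Given in Appendix~\ref{app:ext}.
\end{proof}

The estimators are unchanged when one invertible affine map is applied to all the $\bz_i$.
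Result~\ref{res:ext} therefore covers covariates uniform on $[-1,1]$, and
Corollary~\ref{cor:main} covers every nondegenerate Gaussian law. For earlier work on leverages
with many, possibly non-Gaussian, regressors, see \citet{ay17}.

\section{Final remarks}\label{sec:final}

Reading a leave-one-out residual as a GREG error reduces the three bias formulas to one
property of the covariates: $F(T,W)$ is close to $|T|/(|T|-p)$, whatever the set $W$. As in
\citet{bd26}, the conclusions concern model moments under a homoscedastic linear model, and
they do not address the design bias of $\greg$. Lemma~\ref{lem:id} uses the equality of the
inclusion probabilities, so unequal probability designs are not covered.

\appendix

\section{Additional notation}

We write $\bm1_T$ for the indicator vector of $T$, $\mathbf e_i$ for a coordinate vector, and
$\|\cdot\|$ for the Euclidean norm. The law $\chi^2_0$ is the point mass at zero. The
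orthogonal projection onto the column space of $\bX_S$ is $\bH$, and its diagonal entries are
the $h_i$. We use three textbook facts about least squares with an intercept.

\begin{enumerate}[leftmargin=3.2em]
\item[(L1)] Residuals sum to zero. The residuals $\he_i$ have model mean zero and covariance
matrix $\sigma^2(\bI-\bH)$.

\item[(L2)] The coefficient of a covariate is $\br^\top\by/\|\br\|^2$, where $\br$ is the
residual of that covariate on the other regressors \citep{fw33}. To see this, take the inner
product of $\br$ with the decomposition of $\by$ into fit and residual.

\item[(L3)] If $\bX_{S\setminus\{i\}}$ has full column rank, then $h_i<1$ and
$\he_i=(1-h_i)(y_i-\bx_i^\top\hb_{S\setminus\{i\}})$; see \citet{all74}. Indeed,
$\mathbf e_i$ is then outside the column space of $\bX_S$, and $\he_i$ is an affine function of
$y_i$ with slope $1-h_i$ that vanishes at $y_i=\bx_i^\top\hb_{S\setminus\{i\}}$.
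\end{enumerate}

\section{Proofs of the main results}\label{app:main}

Under (A1), Chebyshev's inequality gives $n/\nu\toP1$, so $n\to\infty$ in probability.

\subsection{Proof of Result~\ref{res:ratio}}\label{app:ratio}

Under Bernoulli sampling, the first term of \eqref{eq:V} equals
$(1-\pi)\nu^{-2}\sum_{i\in S}c_i^2\he_i^{\,2}$. By (L1) and Lemma~\ref{lem:id}(a),
\begin{equation}\label{eq:ratio}
R(\hV)=\frac{(1-\pi)M+\pi}{\G},\qquad M:=\frac1\nu\sum_{i\in S}c_i^2(1-h_i).
\end{equation}
By (A2), $1-h_i=(1-\kappa_\star)\{1+o_\P(1)\}$ uniformly in $i\in S$. Also
$\nu^{-1}\sum_{i\in S}g_i^2=\G$. Hence, up to a factor $1+o_\P(1)$, the value of $M$ for
$\hV_{tay}$, $\hV_g$ and $\hV_{loo}$ is respectively
\[
1-\kappa_\star,\qquad(1-\kappa_\star)\G,\qquad1/(1-\kappa_\star).
\]
Substitute these values in \eqref{eq:ratio} and use $1/\G\le n/\nu=O_\P(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

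With probability tending to one, $p<n-1$. Condition on such a sample; this does not change the
law of the covariates. Lemma~\ref{lem:chi} expresses $F(S,U)$ and the $n$ factors
$F(S\setminus\{i\},S)$ through at most $2(n+1)$ chi-square variables, each with $k\le n$
degrees of freedom. Since $\E(\chi^2_k-k)^4=12k(k+4)\le60n^2$, Markov's inequality shows that
the probability that any of them is farther than $\varepsilon n$ from its mean is at most
\[
2(n+1)\,\frac{60n^2}{(\varepsilon n)^4}\le\frac{240}{\varepsilon^4n}.
\]
By bounded convergence, the unconditional probability tends to zero for each $\varepsilon>0$.
Thus $A/n\toP\kappa_\star$ and $B/n\toP1-\kappa_\star>0$ uniformly over these factors, and
\begin{equation}\label{eq:Flim}
F(S,U)\toP\frac1{1-\kappa_\star},\qquad
\max_{i\in S}\Big|F(S\setminus\{i\},S)-\frac1{1-\kappa_\star}\Big|\toP0 .
\end{equation}
The first limit gives \eqref{eq:Glim} by Lemma~\ref{lem:id}(b). The second gives (A2) by
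Lemma~\ref{lem:id}(c). Inserting \eqref{eq:Glim} into Result~\ref{res:ratio} gives
(i)--(iii). \qed

\section{Proof of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}

(a) The residuals sum to zero, so $\greg=\bar\bx_U^\top\hb=\nu^{-1}\sum_{i\in S}g_iy_i$. The
definition of $g_i$ gives $\sum_{i\in S}g_i\bx_i=\pi\mathbf t_{\bx}$. The first coordinate of
this equation, and its inner product with $\bA_\Pi^{-1}\mathbf t_{\bx}$, read
\[
\sum_{i\in S}g_i=\nu,\qquad\sum_{i\in S}g_i^2=\nu\,\G .
\]
Hence $\V_m(\greg)=\sigma^2\G/\nu$, and $\G\ge\nu/n$ by the Cauchy--Schwarz inequality.

(b) Since $\sum_{i\in S}g_i=\nu$, we have $\Cov_m(\greg,\mu)=\sigma^2/N=\V_m(\mu)$. Therefore
\[
\V_m(\greg)=\V_m(\mu)+\V_m(\greg-\mu)
=\frac{\sigma^2}N+\sigma^2\Big(\frac1n-\frac1N\Big)F(S,U).
\]
Multiply by $\nu/\sigma^2$.

(c) The residuals of the fit on $S\setminus\{i\}$ sum to zero over that set, so only unit $i$
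contributes to the GREG error:
\[
D(S\setminus\{i\},S)=-\frac1n\sum_{j\in S}\big(y_j-\bx_j^\top\hb_{S\setminus\{i\}}\big)
=-\frac{y_i-\bx_i^\top\hb_{S\setminus\{i\}}}{n}=-\frac{\he_i}{n(1-h_i)},
\]
where the last step is (L3). By (L1), the model variance of this error is
$\sigma^2/\{n^2(1-h_i)\}$. Divide by $\sigma^2/\{n(n-1)\}$. \qed

\subsection{Proof of Lemma~\ref{lem:chi}}\label{app:chi}

The rank assertion holds because the covariates have a density. In $\R^W$, let
$\by:=(y_i)_{i\in W}$ and
\[
\ba:=\frac{\bm1_T}{|T|}-\frac{\bm1_W}{|W|},\qquad\text{so that}\quad
\|\ba\|^2=\frac1{|T|}-\frac1{|W|}.
\]
Let $\bdelta:=\bar\bz_W-\bar\bz_T\sim\mathcal N(\bm0,\|\ba\|^2\bI_p)$, and let
$\widehat{\bm b}$ be the vector of slopes fitted on $T$. The fitted hyperplane passes through
$(\bar\bz_T,\bar y_T)$, so
\[
D(T,W)=\ba^\top\by+\bdelta^\top\widehat{\bm b}.
\]
If $p=0$, this gives $F(T,W)=1$, as required. Suppose that $p\ge1$.

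The covariance of $\bdelta$ with $\bz_i$ is the same for all $i\in T$. Hence $\bdelta$ is
uncorrelated with, and so independent of, the centered Gaussian array
$\bZ:=(\bz_i-\bar\bz_T)_{i\in T}$. An orthogonal transformation of $\R^p$, applied to every
$\bz_i$, changes neither $D(T,W)$ nor the law of $\bZ$. We may therefore condition on $\bdelta$
and rotate so that $\bdelta=\|\bdelta\|\mathbf e_1$, while $\bZ$ keeps its original law.

Let $\br$ be the residual, on $T$, of the first covariate on the intercept and the other $p-1$
covariates, extended by zero to $W$. By (L2),
\[
D(T,W)=\Big(\ba+\frac{\|\bdelta\|}{\|\br\|^2}\,\br\Big)^{\!\top}\by .
\]
The vector $\br$ is supported on $T$ and sums to zero, and $\ba$ is constant on $T$. So
$\ba\perp\br$, and
\[
F(T,W)=1+\frac{\|\bdelta\|^2/\|\ba\|^2}{\|\br\|^2}.
\]
The numerator has law $\chi^2_p$. The vector $\br$ is a function of $\bZ$ alone, so it has the
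same law as it would without conditioning and rotating. That is the law of a standard Gaussian
vector of $\R^T$ projected onto an independent subspace of dimension $|T|-p$. Hence
$\|\br\|^2\sim\chi^2_{|T|-p}$. \qed

\section{Proof of the extension}\label{app:ext}

\subsection{An auxiliary lemma}

Without rotational invariance, we add the covariates one at a time, in the spirit of the method
of perpendiculars for random determinants \citep{gir90}. We use two published inequalities.
First, let $\bu$ have independent entries satisfying the moment conditions of (C2), and let
$\bQ$ be a fixed orthogonal projection. Then \citep[Lemma~B.26]{bs10}
\begin{equation}\label{eq:quad}
\E\,\big|\bu^\top\bQ\bu-\rank\bQ\big|^6\le C_K(\rank\bQ)^3,
\end{equation}
where $C_K$ depends only on $K$. Second, for martingale differences $d_1,\dots,d_p$, the
inequality of \citet{bur73}, followed by H\"older's inequality, gives
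\begin{equation}\label{eq:burk}
\E\Big|\sum_kd_k\Big|^6\le C_0\,\E\Big(\sum_kd_k^2\Big)^3\le C_0\,p^2\sum_k\E\,d_k^6
\end{equation}
with an absolute constant $C_0$.

\begin{lemma}\label{lem:gen}
Assume (C2), and let $\rho\in(0,1)$ and $\varepsilon>0$. There is a constant
$C=C(\rho,\varepsilon,K)$ such that, for any fixed nonempty $T\subsetneq W\subseteq U$ with
$t:=|T|$ and $p\le\rho t$, the following holds with probability at least $1-C/t^2$: the matrix
$\bX_T$ has full column rank, and $|F(T,W)-t/(t-p)|\le\varepsilon$.
\end{lemma}

\begin{proof}
Let $\bu_0=\bm1_W,\bu_1,\dots,\bu_p$ be the columns of $\bX_W$. For $1\le k\le p$, let $\bQ_k$
be the orthogonal projection onto the vectors that are supported on $T$ and orthogonal to
$\bu_0,\dots,\bu_{k-1}$, and put $\br_k:=\bQ_k\bu_k$. Starting from the vector $\ba_0:=\ba$ of
Appendix~\ref{app:chi}, define
\[
\ba_k:=\ba_{k-1}-\frac{\ba_{k-1}^\top\bu_k}{\|\br_k\|^2}\,\br_k,\qquad
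\xi_k:=\frac{\ba_{k-1}^\top\bu_k}{\|\ba_{k-1}\|},
\]
with $\ba_k:=\ba_{k-1}$ if $\br_k=\bm0$. The vectors $\ba_0,\br_1,\dots,\br_p$ are pairwise
orthogonal. Thus $\ba_{k-1}\perp\br_k$ and $\|\ba_k\|\ge\|\ba_0\|>0$.

Suppose that no $\br_k$ vanishes, so that $\bX_T$ has full column rank. Then $\ba_k^\top\by$ is
the GREG error based on the intercept and the first $k$ covariates. Indeed, by (L2) the
coefficient of $\bu_k$ in that fit is $b=\br_k^\top\by/\|\br_k\|^2$, and the other coefficients
come from regressing $\by-b\bu_k$ on $\bu_0,\dots,\bu_{k-1}$ over $T$. By induction, the error
is $\ba_{k-1}^\top(\by-b\bu_k)=\ba_k^\top\by$. Pythagoras' theorem now gives
\begin{equation}\label{eq:prod}
F(T,W)=\frac{\|\ba_p\|^2}{\|\ba_0\|^2}=\prod_{k=1}^p\Big(1+\frac{\xi_k^2}{\|\br_k\|^2}\Big).
\end{equation}

Whether or not some $\br_j$ vanishes, both $\|\br_k\|^2$ and $\xi_k^2$ have the form
$\bu_k^\top\bQ\bu_k$, where $\bQ$ is an orthogonal projection determined by
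$\bu_1,\dots,\bu_{k-1}$. Its rank is at most $t$ in the first case and is $1$ in the second. So
\eqref{eq:quad} applies conditionally, and the variables $d_k:=(\xi_k^2-1)/(t-k)$ are
martingale differences. Fix $0<\eta<(1-\rho)/2$. By \eqref{eq:quad}, \eqref{eq:burk} and
Markov's inequality, the bounds
\[
\max_k\big|\|\br_k\|^2-\rank\bQ_k\big|\le\eta t,\qquad
\max_k|\xi_k^2-1|\le\eta t,\qquad
\Big|\sum_kd_k\Big|\le\eta
\]
fail with probabilities $O(t^{-2})$, $O(t^{-5})$ and $O(t^{-3})$ respectively, with constants
depending only on $\rho$, $\eta$ and $K$.

Suppose that all three bounds hold and that $t\ge1/\eta$. If $\br_1,\dots,\br_{k-1}$ are
nonzero, then $\rank\bQ_k=t-k\ge(1-\rho)t$, so $\br_k$ is nonzero too. By induction,
\eqref{eq:prod} applies. Moreover, $\|\br_k\|^2=(t-k)\{1+O(\eta)\}$ and
$\xi_k^2/\|\br_k\|^2=O(\eta)$, where the constants now depend only on $\rho$. Hence
\[
\log F(T,W)=\{1+O(\eta)\}\sum_{k=1}^p\frac{\xi_k^2}{t-k}
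=\sum_{k=1}^p\frac1{t-k}+O(\eta)=\log\frac t{t-p}+O(\eta).
\]
Since $t/(t-p)\le1/(1-\rho)$, the claim follows by choosing $\eta$ small. Enlarging $C$ covers
the values $t<1/\eta$.
\end{proof}

\subsection{Proof of Result~\ref{res:ext}}

Fix $\rho\in(\kappa_\star,1)$. With probability tending to one, $n\ge2$ and $p\le\rho(n-1)$.
Given such a sample, apply Lemma~\ref{lem:gen} to the pairs $(S\setminus\{i\},S)$ and, if
$S\ne U$, to $(S,U)$. The total failure probability is at most $C(n+1)/(n-1)^2$, so
\eqref{eq:Flim} holds. Lemma~\ref{lem:id} then gives (A2) and \eqref{eq:Glim} under either
design. Under (A1), Result~\ref{res:ratio} completes the proof.

Under (A1$'$), we have $\nu=n$, and the first term of \eqref{eq:V} equals
\[
\frac{1-\pi}{n(n-1)}\bigg\{\sum_{i\in S}c_i^2\he_i^{\,2}
-\frac1n\Big(\sum_{i\in S}c_i\he_i\Big)^2\bigg\}.
\]
With $\bm c:=(c_i)_{i\in S}$ and $M$ as in \eqref{eq:ratio}, the expression in braces has model
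mean $\sigma^2\{nM-\bm c^\top(\bI-\bH)\bm c/n\}$. Furthermore,
\[
0\le\frac{\bm c^\top(\bI-\bH)\bm c}n\le\frac{\|\bm c\|^2}n
\le\frac{M}{\min_{i\in S}(1-h_i)}=M\cdot O_\P(1).
\]
So \eqref{eq:ratio} holds with $M\{1+o_\P(1)\}$ in place of $M$ in the numerator. The rest of
Appendix~\ref{app:ratio} is unchanged, and \eqref{eq:Glim} gives (i)--(iii). \qed

\end{document}
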